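\documentclass{svjour3}
\smartqed
\usepackage{paralist}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\begin{document}

\title{On Hedonic Games with Layered Ranking Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Which Preferences of Agent Types Guarantee Core Stability for Every Population and Every List of Feasible Coalitions}
\institute{}

\maketitle

\begin{abstract}
Two classical theorems guarantee a core stable partition no matter which coalitions are feasible: that of Farrell and Scotchmer for hedonic games with common ranking property, and that of Gale and Shapley for marriage markets. We determine all guarantees of this form. A \emph{template} is a finite table of agent types, kinds of coalitions, and preferences of the types over the kinds, with ties allowed. An \emph{instance} has any number of agents of each type and any list of feasible coalitions of these kinds, each strictly preferred by its members to being alone. We prove that all instances of a template have a core stable partition if and only if the template has the \emph{layered ranking property}: the kinds have a common ranking, except within layers that are two-sided markets in a generalized sense. The property can be tested in polynomial time. If it holds, a core stable and individually stable partition of any instance can be found in polynomial time. If it fails, deciding whether an instance has a core stable partition is {\bf NP-complete}. When all kinds have at least three members, the property says that a single ranking agrees with every strict preference, which gives a converse of the Farrell--Scotchmer theorem. Layered rankings also guarantee a Pareto optimal and core stable partition. Unlike common rankings, they do not guarantee one that is individually stable as well.
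\end{abstract}

\section{Introduction}
\label{sec:intro}

In a \textit{hedonic game}, agents split into coalitions, and each agent judges the outcome by the members of her own coalition \cite{dreze,banerjee,bogomolnaia}. A partition is \textit{core stable} if no coalition is strictly preferred by all of its members to what they have. Such a partition need not exist. Its existence in an individual game is equivalent to a balancedness condition \cite{iehle}, but deciding it is {\bf NP-complete} \cite{ballester}, and it stays hard under many restrictions on the preferences \cite{peters}. Much of the literature therefore looks for structure that guarantees stability.

Two guarantees stand out. Farrell and Scotchmer \cite{partnerships} showed that a core stable partition exists if the agents have a \textit{common ranking} of the coalitions, as they do in partnerships that share their output equally. Gale and Shapley \cite{marriage} showed that one exists if the agents lie on two sides and every coalition is a pair with one agent from each side. The first theorem allows any coalitions but no disagreement, and the second allows any disagreement but only pairs. Yet they are robust in the same way. Both continue to hold when further agents of the existing types arrive, and when any set of coalitions is made infeasible, say by distance, regulation or lack of acquaintance.

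Caskurlu and Kizilkaya \cite{hgcrp} studied hedonic games with common ranking property (HGCRP), given by lists of coalitions. They proved that a partition that is Pareto optimal, core stable and individually stable always exists, and that the last two properties can be obtained in polynomial time. They also showed that obtaining all three is tractable for coalitions of size at most $2$ and {\bf NP-hard} for size $3$. In this paper, we ask how far the common ranking property is from being necessary for such results.

The closest earlier answer is due to Pycia \cite{pycia}. Under regularity conditions on the family of coalitions, he showed that all profiles of a sufficiently rich preference domain have a core stable partition if and only if all of them are pairwise aligned, i.e., any two agents agree on the coalitions that contain both. Richness lets the proof move coalitions up and down in the agents' rankings. P\'apai \cite{papai} also works with rich domains, and the characterizations of sharing rules in \cite{gallo,solidarity} let the outputs of the coalitions vary. A second line of work fixes the feasible coalitions and lets the preferences be arbitrary. For pairs, stability is then guaranteed exactly on bipartite graphs \cite{abeledo}. For larger coalitions it is guaranteed on normal hypergraphs \cite{boros,aharoni}, where finding a stable outcome is nevertheless {\bf PPAD-complete} \cite{csaji}. Further sufficient conditions include the top coalition property \cite{banerjee}, the absence of odd rings among pairs \cite{chung}, and a common ranking among workers combined with an anchor worker for each firm \cite{iwase}.

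We reverse the quantifiers of the second line of work: the preferences are fixed, and the population and the feasible coalitions are arbitrary. The preferences are given by a finite \textit{template}, which says how each type of agent ranks the kinds of coalitions it may join. An \textit{instance} of the template consists of any number of agents of each type, and any list of feasible coalitions of these kinds. Every listed coalition is strictly preferred by its members to being alone. No richness of the preferences is assumed, and every game is itself a template, with one type per agent. Varying the population of types has recently been used by Do\u{g}an and Erdil \cite{dogan} for a maximal domain theorem in a different model, many-to-one matching with contracts.

\medskip

\textbf{Our Contributions}

\medskip

Our main research question (RQ) is whether there are robust guarantees other than the two classical ones.

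\medskip

\textbf{RQ1.} \textit{Which templates have a core stable partition in every instance?}

\medskip

Call a set of kinds \textit{two-sided} if the types can be split into proposers and receivers so that, within this set, a kind with several proposers is a last choice of each of them, and a kind with several receivers is a first choice of each of them. A template has the \textit{layered ranking property} if its kinds can be arranged in two-sided layers so that no type prefers a kind of a lower layer to a kind of a higher one. This property is sufficient by Theorem \ref{thm:Existence} and necessary by Theorem \ref{thm:Necessity}. Thus every robust guarantee is a common ranking of generalized two-sided markets.

\medskip

\textbf{RQ2.} \textit{What is the computational complexity of core stability for the instances of a template?}

\medskip

The layered ranking property can be tested in polynomial time (Lemma \ref{lem:Components}). If it holds, a core stable and individually stable partition of any instance can be found in polynomial time (Theorem \ref{thm:Existence}). For every other fixed template, deciding whether an instance has a core stable partition is {\bf NP-complete} (Theorem \ref{thm:Hardness}).

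\medskip

Since two-sided markets are usually associated with pairs, we next ask what remains for larger coalitions, and what remains without ties.

\medskip

\textbf{RQ3.} \textit{When are the two classical conditions the only possibilities?}

\medskip

If all kinds have at least three members, core stability is guaranteed if and only if one ranking of the kinds agrees with all strict preferences (Theorem \ref{thm:Teams}). For teams of a fixed size $k \geq 3$, this holds even if feasibility is determined by pairwise acquaintance (Corollary \ref{cor:Network}). Now suppose instead that the types have strict preferences, and that the agents compare coalitions of the same kind by an arbitrary common order. Then stability is guaranteed if and only if each layer can be taken to be a single kind or an ordinary marriage market (Theorem \ref{thm:Strict}).

\medskip

\textbf{RQ4.} \textit{Is efficiency compatible with stability under a layered ranking, as it is under a common ranking?}

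\medskip

A Pareto optimal and core stable partition always exists. It can be found in polynomial time if all kinds are pairs, and finding it is {\bf NP-hard} for every other layered template (Theorem \ref{thm:Pareto}). However, the existence theorem of \cite{hgcrp} does not extend in full: there is a two-sided game with eight agents in which no partition is Pareto optimal, core stable and individually stable (Theorem \ref{thm:NoTriple}).

\section{Notation and Preliminaries}
\label{sec:notation}

A \textit{game} consists of a set $N$ of $n$ agents, a list $\mathcal{C}$ of subsets of $N$ of size at least $2$, and for each agent $i$ a weak order $\succeq_i$ over the listed coalitions that contain her. She strictly prefers each of them to being alone.\footnote{This is the representation by individually rational coalition lists \cite{ballester}, without the coalitions that some member finds exactly as good as being alone. Such coalitions never block. Hence, allowing kinds of this sort in a template does not change whether all of its instances have a core stable partition.} A \textit{partition} $\pi$ divides $N$ into listed coalitions and singletons, and $\pi(i)$ is the part containing $i$. Running times are measured in $n$ and $|\mathcal{C}|$.

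\medskip

\begin{compactitem}
\item[--] A coalition $T \in \mathcal{C}$ \textit{blocks} $\pi$ if $T \succ_i \pi(i)$ for all $i \in T$. If no coalition blocks $\pi$, then $\pi$ is \textit{core stable}.
\item[--] A coalition $T \in \mathcal{C}$ is an \textit{entry} by $i \in T$ if $T \setminus \{i\} \in \pi$, $T \succ_i \pi(i)$, and $T \succeq_j \pi(j)$ for all $j \in T$. If there is no entry, then $\pi$ is \textit{individually stable}.
\item[--] A partition $\pi'$ \textit{Pareto dominates} $\pi$ if $\pi'(i) \succeq_i \pi(i)$ for all $i$, strictly for some $i$. If no partition does so, then $\pi$ is \textit{Pareto optimal}.
\end{compactitem}

\medskip

A \textit{template} $\mathcal{T}$ consists of a finite set of \textit{types}, a finite set $\mathcal{K}$ of \textit{kinds}, and for each type $\alpha$ a weak order $\succeq_\alpha$ over the kinds that contain it. A kind is a multiset of at least two types. Its members are always counted with multiplicity, and $K - \alpha$ denotes the kind $K$ with one copy of $\alpha$ removed.

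An \textit{instance} of $\mathcal{T}$ is a game in which every agent has a type, the types in every listed coalition form a kind, and every agent compares two coalitions as her type compares their kinds. An instance need not list all coalitions of a given kind. We regard a game as a template by giving each agent her own type, so the following definitions apply to games as well.

Let $\mathcal{L} \subseteq \mathcal{K}$ and $\alpha \in K \in \mathcal{L}$. Relative to $\mathcal{L}$, the kind $K$ is \textit{top} for $\alpha$ if no $K' \in \mathcal{L}$ has $K' \succ_\alpha K$, and \textit{bottom} for $\alpha$ if no $K' \in \mathcal{L}$ has $K \succ_\alpha K'$. It is \textit{middle} for $\alpha$ if it is neither top nor bottom.

\begin{definition}
A set $\mathcal{L} \subseteq \mathcal{K}$ is \textit{two-sided} if the types can be split into \textit{proposers} and \textit{receivers} so that, relative to $\mathcal{L}$, every $K \in \mathcal{L}$ satisfies the following.
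\begin{compactitem}
\item[(P)] If $K$ contains at least two proposers, then it is bottom for each of them.
\item[(R)] If $K$ contains at least two receivers, then it is top for each of them.
\end{compactitem}
It is a \textit{marriage market} if the split can be chosen so that every $K \in \mathcal{L}$ consists of one proposer and one receiver.
\end{definition}

\begin{definition}
A template has the \textit{layered ranking property} (LRP) if there is a function $U : \mathcal{K} \rightarrow \mathbb{R}$ that satisfies the following.
\begin{compactitem}
\item[(L1)] If $K \succ_\alpha K'$ for some type $\alpha$, then $U(K) \geq U(K')$.
\item[(L2)] Every level set of $U$, called a \textit{layer}, is two-sided.
\end{compactitem}
\end{definition}

Different layers may use different splits. Notice that every subset of a two-sided set is two-sided. Notice also that every instance of a template with LRP is a game with LRP: each coalition takes the value of its kind, and in each layer each agent takes the side of her type.

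\begin{example}
The common ranking property requires a function $U$ such that $K \succeq_\alpha K'$ if and only if $U(K) \geq U(K')$. Within a layer, every kind is then both top and bottom for all of its members, so any split satisfies (P) and (R). At the other extreme, a marriage market has LRP with a single layer.
\end{example}

\begin{example}
\label{Ex2}
Let the kinds be $\{\alpha,\beta\}$ and $\{\alpha,\beta,\gamma\}$. Suppose that $\alpha$ prefers the pair and $\beta$ prefers the triple, so there is no common ranking. The template is two-sided, with $\alpha$ as the only proposer.

Now add a kind $\{\alpha,\beta,\delta\}$ that $\alpha$ ranks strictly first and $\beta$ ranks strictly last. By (L1), all three kinds must lie in one layer. If $\alpha$ is a proposer, then (P) makes $\beta$ and $\delta$ receivers, and $\{\alpha,\beta,\delta\}$ violates (R). If $\alpha$ is a receiver, then (R) makes $\beta$ and $\gamma$ proposers, and $\{\alpha,\beta,\gamma\}$ violates (P). Hence, the larger template does not have LRP.
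\end{example}

The \textit{improvement graph} of a template has the kinds as its vertices, and an arc from $K$ to $K'$ whenever $K' \succ_\alpha K$ for some type $\alpha$. We refer to its strongly connected components simply as \textit{components}.

\begin{lemma}
\label{lem:Components}
A template has LRP if and only if each of its components is two-sided. This can be tested in polynomial time, and if it holds, then $U$ and the splits can be computed in polynomial time.
\end{lemma}

\begin{proof}
By (L1), every component is contained in a layer, so it is two-sided. Conversely, numbering the components in topological order gives a function $U$ that satisfies (L1) and whose layers are the components. Conditions (P) and (R) only forbid certain pairs of types from both being proposers, and certain pairs from both being receivers. Finding a split is therefore an instance of 2-SAT \cite{aspvall}. \qed
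\end{proof}

\section{Core Stable and Individually Stable Partitions}
\label{sec:existence}

This section shows that LRP is sufficient for stability. The result extends the greedy algorithm for HGCRP in \cite{hgcrp}.

\begin{theorem}
\label{thm:Existence}
Every game with LRP has a partition that is both core stable and individually stable, and such a partition can be computed in polynomial time.
\end{theorem}

A \textit{deviation} from $\pi$ is a coalition $T$ that blocks $\pi$ or is an entry. If $T$ blocks, then all of its members are its \textit{movers}. Otherwise, $T$ is an entry by a unique agent $i$, who is its only mover, and $T \setminus \{i\}$ is a listed coalition of $\pi$. To \textit{execute} $T$, we form $T$, and every agent outside $T$ who was in a coalition with a mover becomes alone.

We first handle a single layer by a version of deferred acceptance \cite{marriage}. Its invariant, that only unmatched proposers wish to move, is familiar from marriage markets \cite{sotomayor}. Conditions (P) and (R) are what preserve it for larger coalitions.

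\begin{lemma}
\label{lem:Layer}
Theorem \ref{thm:Existence} holds for games whose list $\mathcal{C}$ is two-sided.
\end{lemma}

\begin{proof}
We start with all agents alone and proceed in two stages.

\medskip

\begin{compactitem}
\item[--] \textit{Stage 1.} Scan the coalitions without proposers in order of non-increasing size. Form each one that is disjoint from those already formed.
\item[--] \textit{Stage 2.} While there is a deviation, execute a deviation $T$ such that no proposer in $T$ strictly prefers another deviation containing him.
\end{compactitem}

\medskip

The choice in Stage 2 is always possible. Indeed, if a deviation fails the requirement because of a proposer $p$, take the best deviation for $p$ that contains him. It is not bottom for $p$, so by (P) it has no other proposer, and it meets the requirement.

We prove by induction that no step of Stage 2 makes a receiver worse off, and that the current partition $\pi$ satisfies the following.

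\medskip

\begin{compactitem}
\item[(I1)] Every listed coalition of $\pi$ without proposers was formed in Stage 1.
\item[(I2)] If a proposer $p$ is not alone and $T' \succ_p \pi(p)$, then some receiver $r \in T'$ has $\pi(r) \succeq_r T'$, and $T' \setminus \{p\} \notin \pi$.
\end{compactitem}

\medskip

Both hold after Stage 1. Suppose that executing $T$ takes $\pi$ to $\pi'$. By (I2), every mover of $T$ who is a proposer is alone in $\pi$.

\paragraph{Receivers:} No member of $T$ gets worse off. An agent outside $T$ is affected only if she shares a coalition $S \in \pi$ with a mover $i$. Then $i$ is a receiver and $S$ is not top for $i$. By (R), $S$ has no other receiver. Hence, no receiver gets worse off.

\paragraph{Invariant (I1):} It suffices to show that $T$ contains a proposer. Suppose that it does not. Then Stage 1 formed a coalition $S$ with $|S| \geq |T|$ that contains some $j \in T$. By (R), $S$ is top for $j$. Since $j$ has not become worse off, she is not a mover. Thus $T$ is an entry by an agent $i \neq j$, and $T \setminus \{i\}$ is a listed coalition of $\pi$. By (I1) it was formed in Stage 1, and since it contains $j$, it equals $S$. This contradicts $|S| \geq |T|$.

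\paragraph{Invariant (I2):} Let $p$ be a proposer who is not alone in $\pi'$, and let $T' \succ_p \pi'(p)$. By (P), all members of $T' \setminus \{p\}$ are receivers.

We first show that the conclusion of (I2) holds for $p$ and $T'$ at $\pi$. If $p$ is not alone in $\pi$, then $\pi'(p) \succeq_p \pi(p)$, and (I2) applies. Otherwise $p \in T$, and by the choice of $T$, the coalition $T'$ is not a deviation from $\pi$. Since $T'$ does not block, some receiver $r \in T'$ has $\pi(r) \succeq_r T'$. In particular, $r$ is not alone. If $T' \setminus \{p\}$ were in $\pi$, then $T'$ would contain at least two receivers. It would then be top for them by (R), and so it would be an entry by $p$. Hence, $T' \setminus \{p\} \notin \pi$.

We now pass to $\pi'$. We have $\pi'(r) \succeq_r \pi(r) \succeq_r T'$, so $r$ is not alone in $\pi'$. If $T' \setminus \{p\}$ were in $\pi'$, it would be a listed coalition without proposers. It would thus differ from $T$ and already be in $\pi$, which we have excluded.

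\medskip

It remains to bound the number of steps. If some mover is a receiver, then she becomes strictly better off, and this happens at most $n|\mathcal{C}|$ times. In any other step, all movers were alone, so the number of agents who are alone decreases. At most $n$ such steps occur consecutively. Therefore, the algorithm reaches a partition without deviations in polynomial time. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:Existence}]
Compute $U$ by Lemma \ref{lem:Components}. For listed coalitions $S$ and $T = S \cup \{i\}$ with $i \notin S$, say that $T$ \textit{extends} $S$ if $T \succeq_j S$ for all $j \in S$. We first arrange that
\begin{equation}
\label{eq:extend}
U(T) \geq U(S) \quad \text{whenever $T$ extends $S$.}
\end{equation}
Suppose that $T$ extends $S$ and $U(T) < U(S)$. By (L1), all members of $S$ are indifferent between $S$ and $T$. Lower $U(S)$ to $U(T)$. Every strict comparison involving $S$ also holds with $T$ in its place, so (L1) is preserved. Adding $S$ to the layer of $T$ does not change which of its coalitions are top or bottom, and $S$ satisfies (P) and (R) because $T$ does. So (L2) is preserved as well. Each such change lowers one value to another existing value, and hence (\ref{eq:extend}) holds after at most $|\mathcal{C}|^2$ changes.

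Now process the layers in decreasing order of $U$. For each layer, apply Lemma \ref{lem:Layer} to the agents who are still alone and to the coalitions of the layer that consist of such agents. Keep the listed coalitions that are formed. Let $\pi$ be the final partition, and suppose that $T$ is a deviation from $\pi$.

Suppose that some $j \in T$ was placed in a coalition $S$ with $U(S) > U(T)$. Then $S \succeq_j T$ by (L1), so $j$ is not a mover. Hence $T$ extends $S$, which contradicts (\ref{eq:extend}). Therefore, $T$ belongs to the game that was solved at its layer. Let $\sigma$ be the solution of that game. For each $j \in T$, the part $\sigma(j)$ is either $\pi(j)$ or $\{j\}$.

If $T$ blocks $\pi$, then it blocks $\sigma$. Otherwise, $T$ is an entry by some $i$. Then either $T \setminus \{i\} \in \sigma$ and $T$ is an entry at $\sigma$, or all members of $T \setminus \{i\}$ are alone in $\sigma$ and $T$ blocks $\sigma$. Each case contradicts Lemma \ref{lem:Layer}. \qed
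\end{proof}

\section{Necessity of the Layered Ranking Property}
\label{sec:necessity}

We now prove the converse. Call an instance \textit{sparse} if any two listed coalitions share at most one agent, and no three listed coalitions pairwise intersect in three distinct agents.

\begin{theorem}
\label{thm:Necessity}
If a component $\mathcal{L}$ of a template is not two-sided, then some sparse instance that uses only kinds in $\mathcal{L}$ has no core stable partition.
\end{theorem}

The proof identifies three configurations, each of which yields such an instance, and constructs a split when none of them occurs. We begin with the tools that the three constructions share.

Let $\mathcal{L}$ be any component with at least two kinds. We consider only the kinds in $\mathcal{L}$ and the types that occur in them, and the words top, bottom and middle are relative to $\mathcal{L}$. Every kind has an outgoing and an incoming arc within $\mathcal{L}$, so
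\begin{equation}
\label{eq:inout}
\text{no kind is top for all of its members, or bottom for all of its members.}
\end{equation}
A type is \textit{passive} if it is indifferent among all of its kinds, and \textit{active} otherwise. For each active type $\alpha$, fix a kind $K_\alpha$ that is top for $\alpha$.

A \textit{seat} is a pair $(\alpha, K)$ with $\alpha \in K \in \mathcal{L}$. We draw an arc between seats
$$(\alpha, K) \rightarrow (\beta, K') \quad \text{if } \beta \in K - \alpha \text{ and } K' \succ_\beta K.$$
All walks below follow these arcs and have positive length. A seat $(\alpha, K)$ is \textit{raised} if $K$ is not bottom for $\alpha$. It is \textit{open} if it has an outgoing arc, i.e., if $K$ is not top for some member of $K - \alpha$. By (\ref{eq:inout}), the seat $s_\alpha = (\alpha, K_\alpha)$ is raised and open for every active $\alpha$. We will repeatedly use the following \textit{replacement rule}: the last seat $(\beta, K')$ of a walk may be replaced by any $(\beta, K'')$ with $K'' \succeq_\beta K'$, and in particular by $s_\beta$.

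\begin{lemma}
\label{lem:Walks}
There are arbitrarily long walks from every open seat to every raised seat.
\end{lemma}

\begin{proof}
Let $Z \neq \emptyset$ be the set of seats reached by walks from a given open seat. If $(\alpha, K) \in Z$ and $K' \succ_\beta K$, then $(\beta, K') \in Z$. This follows from the replacement rule if $\beta = \alpha$, and from the definition of the arcs otherwise. Since $\mathcal{L}$ is strongly connected, every kind therefore occurs in some seat of $Z$. If $(\beta, K')$ is raised, then $K' \succ_\beta K$ for some $K$, and the same observation gives $(\beta, K') \in Z$. To obtain long walks, first go to some seat $s_\alpha$, and return to it as many times as desired. \qed
\end{proof}

A closed walk $(\alpha_0, K_0), \ldots, (\alpha_{m-1}, K_{m-1})$ of length $m \geq 4$, with indices modulo $m$, defines a sparse \textit{ring instance}. For each $t$, it has an agent $a_t$ of type $\alpha_t$ and a coalition $X_t$ of kind $K_t$. The coalition $X_t$ consists of $a_t$, $a_{t+1}$, and $|K_t| - 2$ \textit{private} agents, who belong to no other coalition. This is possible since $\alpha_{t+1} \in K_t - \alpha_t$. Agent $a_{t+1}$ strictly prefers $X_{t+1}$ to $X_t$.

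In any game, say that a listed coalition $Y$ \textit{guards} another listed coalition $X$ if $Y \succeq_i X$ for some $i \in X \cap Y$. A core stable partition $\pi$ satisfies
\begin{equation}
\label{eq:guard}
X \in \pi \iff \text{no guard of $X$ is in $\pi$.}
\end{equation}
Indeed, a guard of $X$ intersects $X$, and a coalition $X \notin \pi$ without a guard in $\pi$ blocks. We write $x_t = 1$ if $X_t \in \pi$, and $x_t = 0$ otherwise. If $X_{t+1}$ is the only guard of $X_t$, as in a ring instance, then $x_t = 1 - x_{t+1}$.

\begin{lemma}
\label{lem:Four}
No $z_0, z_1, z_2, z_3 \in \{0,1\}$ satisfy $z_k = (1 - z_{k+1})(1 - z_{k+2})$ for all $k$ modulo $4$.
\end{lemma}

\begin{proof}
The zero vector is not a solution, so by symmetry we may assume that $z_0 = 1$. Then $z_2 = z_3 = 0$, which gives $z_1 = 1$, and hence $z_0 = 0$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:Necessity}]
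A single kind is two-sided, so $\mathcal{L}$ has at least two kinds. Suppose that every sparse instance that uses only kinds in $\mathcal{L}$ has a core stable partition. We show that $\mathcal{L}$ is two-sided.

\paragraph{Odd Rings:} Every closed walk has even length. Otherwise, traversing it five times gives a ring instance of odd length, in which the equations $x_t = 1 - x_{t+1}$ have no solution. This is the familiar obstruction from the roommates problem \cite{marriage,chung}.

Fix an active type $\omega$. Define the \textit{color} $\chi(\alpha) \in \{0, 1\}$ of an active type $\alpha$ as the parity of the length of a walk from $s_\omega$ to $s_\alpha$. This is well defined, since all such walks can be closed by the same walk from $s_\alpha$ to $s_\omega$. By the replacement rule, every walk from $s_\omega$ to any seat $(\alpha, K)$ has parity $\chi(\alpha)$. Since every raised seat is reached from $s_\omega$, a walk from a raised seat $(\alpha, K)$ to a seat $(\beta, K')$ has odd length if and only if $\chi(\alpha) \neq \chi(\beta)$. For walks of length one, this gives the following.

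\medskip

\begin{compactitem}
\item[(A)] If $K$ is not bottom for $\alpha$, and not top for $\beta \in K - \alpha$, then $\chi(\alpha) \neq \chi(\beta)$.
\end{compactitem}

\paragraph{Large Coalitions:} Call a seat $(\alpha, K)$ \textit{large} if it is raised and open, and $|K| \geq 3$. We claim that the types of all large seats have the same color.

Otherwise, Lemma \ref{lem:Walks} gives a closed walk of length $m$ with large seats at positions $0$ and $d$, where $d$ and $m - d$ are odd and at least $3$. Traverse it twice, and take the ring instance of length $2m$. The coalitions $X_0$ and $X_m$ have private members, of the same types in both. Merge one private member of $X_0$ with a private member of $X_m$ of the same type. Do the same for $X_d$ and $X_{m+d}$. The result is sparse, since its intersection graph is a cycle with two disjoint chords between opposite vertices.

A merged agent is indifferent between her two coalitions, so they guard each other. All other guards are unchanged. By (\ref{eq:guard}), a core stable partition has $x_0 = (1 - x_1)(1 - x_m)$. Moreover, $x_1 = x_d$, since $x_t = 1 - x_{t+1}$ for $0 < t < d$ and $d$ is odd. Thus $x_0 = (1 - x_d)(1 - x_m)$. The same argument applies at positions $d$, $m$ and $m + d$. Hence, $(x_0, x_d, x_m, x_{m+d})$ solves the system of Lemma \ref{lem:Four}, which is a contradiction.

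Let the active types with the color of the large seats be receivers, and let the other active types be proposers. If there is no large seat, either color may be used for the receivers. We obtain the following.

\medskip

\begin{compactitem}
\item[(B)] If $(\alpha, K)$ is large, then $\alpha$ is a receiver.
\end{compactitem}

\paragraph{Passive Types:} We next claim the following.

\medskip

\begin{compactitem}
\item[(C)] No passive type lies both in a kind that is middle for an active receiver and in a kind that is middle for an active proposer.
\end{compactitem}

\medskip

Suppose that a passive type $\gamma$ lies in $K$ and in $K'$, where $K$ is middle for a receiver $\alpha$ and $K'$ is middle for a proposer $\beta$. Take a walk of length $d \geq 3$ from $s_\alpha$ to $(\beta, K')$, and a walk of length $m - d \geq 3$ from $s_\beta$ to $(\alpha, K)$. Both lengths are odd. Replace their last seats by $s_\beta$ and $s_\alpha$, respectively. Together they form a closed walk with $s_\alpha$ at position $0$ and $s_\beta$ at position $d$, in which
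$$K_0 \succ_\alpha K \succ_\alpha K_{m-1} \qquad \text{and} \qquad K_d \succ_\beta K' \succ_\beta K_{d-1}.$$
To its ring instance, add a coalition $Y$ of kind $K$ that contains $a_0$, and a coalition $Y'$ of kind $K'$ that contains $a_d$. They share one new agent of type $\gamma$, and their remaining members are private. The result is sparse since $d, m - d \geq 3$.

Let $y$ and $y'$ indicate whether $Y$ and $Y'$ are in a core stable partition. The new shared agent is indifferent between them, so (\ref{eq:guard}) gives
\begin{align*}
x_{d-1} &= (1 - y')(1 - x_d), & y' &= (1 - x_d)(1 - y), \\
x_{m-1} &= (1 - y)(1 - x_0), & y &= (1 - x_0)(1 - y'),
\end{align*}
and $x_t = 1 - x_{t+1}$ for all other $t$. Since $d$ and $m - d$ are odd, we have $x_0 = x_{d-1}$ and $x_d = x_{m-1}$. Hence, $(x_0, y', x_d, y)$ solves the system of Lemma \ref{lem:Four}. This contradiction proves (C).

We complete the split as follows. A passive type is a proposer if it lies in a kind that is middle for an active receiver, and it is a receiver otherwise.

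\paragraph{Condition (P):} Suppose that $K$ is not bottom for a proposer $\alpha$, and that $\beta \in K - \alpha$ is also a proposer. If $K$ is not top for some $\gamma \in K - \alpha$, then $\gamma$ is a receiver by (A). So $|K| \geq 3$ and $(\alpha, K)$ is large, which contradicts (B). Thus $K$ is top for all members of $K - \alpha$, and by (\ref{eq:inout}) it is middle for $\alpha$. If $K$ were not bottom for $\beta$, then (A) would put $\alpha$ and $\beta$ on different sides. Hence $K$ is both top and bottom for $\beta$, so $\beta$ is passive. Being a passive proposer, $\beta$ lies in a kind that is middle for an active receiver. Since $\beta \in K$, this contradicts (C).

\paragraph{Condition (R):} Suppose that $K$ is not top for a receiver $\alpha$, and that $\beta \in K - \alpha$ is also a receiver. If $K$ is not bottom for some $\gamma \in K - \alpha$, then $\gamma$ is a proposer by (A). So $|K| \geq 3$ and $(\gamma, K)$ is large, which contradicts (B). Thus $K$ is bottom for all members of $K - \alpha$, and by (\ref{eq:inout}) it is middle for $\alpha$. By (A), $K$ is also top for $\beta$, so $\beta$ is passive. But then $\beta$ was made a proposer, which is a contradiction.

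\medskip

Therefore, $\mathcal{L}$ is two-sided. \qed
\end{proof}

Lemma \ref{lem:Components} and Theorems \ref{thm:Existence} and \ref{thm:Necessity} together answer RQ1.

\begin{corollary}
\label{cor:Main}
The following are equivalent for every template.
\begin{compactitem}
\item[--] Every instance has a core stable partition.
\item[--] Every instance has a core stable and individually stable partition.
\item[--] The template has LRP.
\end{compactitem}
\end{corollary}

\section{Deciding the Existence of a Core Stable Partition}
\label{sec:complexity}

We next show that a template that has one instance without a core stable partition is already computationally hard. The problem MINIMUM-MAXIMAL-MATCHING asks whether a given graph has a maximal matching with at most $k$ edges. It is {\bf NP-complete} on bipartite graphs \cite{yannakakis}. Our use of it follows the hardness proofs for stable marriage with ties in \cite{manlove}.

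\begin{theorem}
\label{thm:Hardness}
For every fixed template without LRP, deciding whether a given instance has a core stable partition is {\bf NP-complete}, even for sparse instances.
\end{theorem}

\begin{proof}
A partition can be checked against the list of coalitions, so the problem is in {\bf NP}.

Let $\mathcal{L}$ be a component that is not two-sided. Among the instances provided by Theorem \ref{thm:Necessity}, let $H$ be one with the fewest listed coalitions. Let $h$ be an agent in one of these coalitions, and let $\alpha$ be her type. By minimality, the instance $H - h$, obtained by deleting $h$ and the coalitions containing her, has a core stable partition. Choose $K \in \mathcal{L}$ that is top for $\alpha$. By (\ref{eq:inout}), there are $\beta \in K - \alpha$ and $K' \in \mathcal{L}$ with $K' \succ_\beta K$. Choose any $\gamma \in K' - \beta$. All of these objects depend only on the template.

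Let $G$ be a bipartite graph with sides $B$ and $C$, and let $k$ be an integer, where we may assume that $0 \leq k \leq |B|$. We construct an instance as follows.

\medskip

\begin{compactitem}
\item[--] Each vertex of $B$ is an agent of type $\beta$, and each vertex of $C$ is an agent of type $\gamma$.
\item[--] For each edge $e$, there is a coalition $Y_e$ of kind $K'$ that consists of the endpoints of $e$ and private agents.
\item[--] There are $|B| - k$ disjoint copies of $H$. We write $h_q$ for the agent $h$ of copy $q$.
\item[--] For each $q$ and each $b \in B$, there is a coalition $Z_{q,b}$ of kind $K$ that consists of $h_q$, $b$ and private agents.
\end{compactitem}

\medskip

The instance has polynomial size. It is sparse, because the coalitions $Y_e$ and $Z_{q,b}$ follow the edges of a bipartite graph, and each copy of $H$ is attached at a single agent. We show that $G$ has a maximal matching with at most $k$ edges if and only if the instance has a core stable partition.

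\medskip

\textit{(Only If)} Let $M$ be such a matching. Form $Y_e$ for all $e \in M$. At least $|B| - k$ agents of $B$ remain, so we can place the agents $h_q$ in disjoint coalitions $Z_{q,b}$. In the rest of each copy of $H$, use a core stable partition of $H - h$. No $Y_e$ blocks, since by maximality an endpoint of $e$ is already in a coalition of kind $K'$. No coalition containing some $h_q$ blocks, since $K$ is top for $\alpha$. Every other coalition lies in a copy of $H - h$, so it does not block either.

\medskip

\textit{(If)} Let $\pi$ be core stable, and let $M = \{e : Y_e \in \pi\}$, which is a matching. Suppose that neither endpoint of an edge $e$ is covered by $M$. Then its endpoint in $B$ is alone or in a coalition of kind $K$, and all other members of $Y_e$ are alone. So $Y_e$ blocks, and hence $M$ must be maximal. Moreover, every $h_q$ is in some $Z_{q,b}$, since otherwise $\pi$ would induce a core stable partition of her copy of $H$. These coalitions occupy $|B| - k$ agents of $B$, so $|M| \leq k$. \qed
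\end{proof}

The dichotomy can also be stated without types. Call a class of games \textit{closed} if, whenever it contains a game, it contains all instances of that game regarded as a template. In other words, one may copy agents together with their coalitions, and delete agents and coalitions. HGCRP and marriage markets with ties and incomplete lists are closed classes.

\begin{corollary}
For every closed class of games, one of the following holds.
\begin{compactitem}
\item[--] All of its games have LRP, and a core stable and individually stable partition can always be found in polynomial time.
\item[--] Some of its games have no core stable partition, and deciding whether a game of the class has one is {\bf NP-hard}.
\end{compactitem}
\end{corollary}

When no kind contains another, our negative results do not need arbitrary lists. A \textit{network instance} is given by an acquaintance graph on the agents, and it lists \textit{all} cliques whose types form a kind.

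\begin{corollary}
\label{cor:Network}
Suppose that no kind is properly contained in another, e.g., that all kinds have the same size. Then Corollary \ref{cor:Main} and Theorem \ref{thm:Hardness} remain true when restricted to network instances.
\end{corollary}

\begin{proof}
It suffices to show that every sparse instance is a network instance. Join two agents if they share a listed coalition. By sparseness, every clique of at least two agents lies inside a listed coalition. If its types form a kind, then it is that whole coalition. \qed
\end{proof}

\section{Teaming Up vs. Pairing Up}
\label{sec:special}

Two-sided layers are more general than marriage markets, as Example \ref{Ex2} shows. In this section, we give two settings in which only the classical conditions remain. The first is a converse of the theorem of Farrell and Scotchmer \cite{partnerships}. Its conclusion resembles that of Pycia \cite{pycia}, but it concerns one fixed table of preferences.

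\begin{theorem}
\label{thm:Teams}
Suppose that every kind of a template has at least three members. Then every instance has a core stable partition if and only if there is a function $U : \mathcal{K} \rightarrow \mathbb{R}$ such that $K \succ_\alpha K'$ implies $U(K) > U(K')$. If no type is indifferent between two distinct kinds, this is exactly the common ranking property.
\end{theorem}

\begin{proof}
Such a function exists if and only if every component is a single kind. By Lemma \ref{lem:Components} and Corollary \ref{cor:Main}, it suffices to show that a component with at least two kinds is not two-sided. Suppose that it is, and take an active type $\alpha$.

If $\alpha$ is a proposer, let $K$ be top for $\alpha$. Then $K$ is not bottom for $\alpha$, so by (P) all other members of $K$ are receivers. There are at least two of them, so by (R) the kind $K$ is top for all of its members. If $\alpha$ is a receiver, let $K$ be bottom for $\alpha$. By (R) all other members of $K$ are proposers, and by (P) the kind $K$ is bottom for all of its members. Both cases contradict (\ref{eq:inout}). \qed
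\end{proof}

So far, an agent has been indifferent between two coalitions of the same kind. In the second setting, we remove all ties. An \textit{ordered instance} is obtained from an instance by choosing a linear order of the listed coalitions, which all agents use to compare coalitions of the same kind.

\begin{theorem}
\label{thm:Strict}
Suppose that no type of a template is indifferent between two distinct kinds. Then every ordered instance has a core stable partition if and only if every component is a single kind or a marriage market.
\end{theorem}

\begin{proof}
\textit{(If)} Arrange the coalitions of an ordered instance according to a topological order of the components. The coalitions of a marriage market form one layer. Those of any other component all have the same kind, and we put them in separate layers according to the linear order. This shows that the game has LRP, so Theorem \ref{thm:Existence} applies.

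\medskip

\textit{(Only If)} Breaking ties can only add blocking coalitions. Hence every instance has a core stable partition, and the template has LRP by Corollary \ref{cor:Main}. Let $\mathcal{L}$ be a component with at least two kinds, and suppose that some $K \in \mathcal{L}$ has at least three members.

By (\ref{eq:inout}), $K$ is not bottom for some $\alpha$ and not top for some $\beta$. Take a walk of length $\ell \geq 3$ from $s_\beta$ to $(\alpha, K)$. Build agents $a_0, \ldots, a_\ell$ and coalitions $X_0, \ldots, X_{\ell-1}$ along it, as in a ring instance. Choose $r \in \{2, 3\}$ so that $\ell + r$ is odd. In a complete graph on at least three vertices, any two vertices, equal or not, are joined by a walk of length $r$. Applying this to the members of $K$, we obtain types $\gamma_0 = \alpha, \gamma_1, \ldots, \gamma_r = \beta$ with $\gamma_{t+1} \in K - \gamma_t$.

We can thus close the ring with coalitions $X_\ell, \ldots, X_{\ell+r-1}$ of kind $K$, where $a_{\ell+t}$ has type $\gamma_t$ and $a_{\ell+r} = a_0$. Let the linear order favor larger indices. Then every $a_{t+1}$ strictly prefers $X_{t+1}$ to $X_t$, with indices modulo $\ell + r$. The ring has odd length, so by (\ref{eq:guard}) it has no core stable partition.

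Therefore, all kinds in $\mathcal{L}$ are pairs. In a split that satisfies (P) and (R), a pair of two proposers or of two receivers would contradict (\ref{eq:inout}). Hence, $\mathcal{L}$ is a marriage market. \qed
\end{proof}

\section{Pareto Optimal and Stable Partitions}
\label{sec:pareto}

We finally turn to efficiency. The boundary between sizes $2$ and $3$ found in \cite{hgcrp} holds for every template with LRP. The proof combines Theorem \ref{thm:Existence} with two known ideas: Pareto improvements preserve stability \cite{erdil}, and a Pareto optimal partition reveals whether all agents can get a first choice \cite{pareto,hgcrp}.

\begin{theorem}
\label{thm:Pareto}
Every instance of a template with LRP has a Pareto optimal and core stable partition. If all kinds are pairs, then such a partition is also individually stable, and it can be found in polynomial time. If some kind has at least three members, then finding a Pareto optimal partition of a given instance is {\bf NP-hard}.
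\end{theorem}

\begin{proof}
If $\pi'$ Pareto dominates $\pi$, then every coalition that blocks $\pi'$ also blocks $\pi$. Starting from the partition of Theorem \ref{thm:Existence}, at most $n|\mathcal{C}|$ Pareto improvements therefore lead to a Pareto optimal and core stable partition.

Suppose that all kinds are pairs. Then every entry blocks, so core stability implies individual stability. To look for an improvement of $\pi$ that strictly benefits agent $i$, keep the listed pairs that both members weakly prefer to their parts in $\pi$, where the preference must be strict for $i$. Such an improvement exists if and only if these pairs contain a matching that covers $i$ and all agents who are not alone in $\pi$. This is decided by a maximum weight matching \cite{edmonds}, in which the weight of a pair is the number of these agents that it contains.

Now suppose that a kind $K$ has $k \geq 3$ members. Deciding the existence of a perfect $k$-dimensional matching is {\bf NP-complete}: the case $k = 3$ is in \cite{karp}, and repeating a coordinate gives larger $k$. Given such a problem, let the elements of coordinate $j$ be agents whose type is the $j$-th member of $K$, and list the given tuples. All agents are indifferent among their listed coalitions. So a perfect matching Pareto dominates every partition that leaves someone alone, and any Pareto optimal partition tells us whether one exists. \qed
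\end{proof}

Under LRP, core stability can thus be combined with individual stability, and it can be combined with Pareto optimality. Under a common ranking, all three can be had at once \cite{hgcrp}. We show that this fails already for a single layer.

\begin{theorem}
\label{thm:NoTriple}
There is a two-sided game with eight agents in which no partition is Pareto optimal, core stable and individually stable.
\end{theorem}

\begin{proof}
The agents are $p_1, p_2, a_1, a_2, w_1, w_2, y$ and $z$. For $k \in \{1, 2\}$ and $k' = 3 - k$, we list the coalitions
\begin{gather*}
A_k = \{a_k, w_k, y\}, \qquad B_k = \{p_k, a_k\}, \qquad C_k = \{p_k, a_k, w_{k'}, y\}, \\
S_k = \{w_k, z\}, \qquad T_k = \{p_k, w_k, z\}.
\end{gather*}
Agent $p_k$ has the preferences $T_k \sim B_k \succ C_k$, and agent $a_k$ has $A_k \sim C_k \succ B_k$. Every other agent is indifferent among her listed coalitions. Let $p_1$ and $p_2$ be the proposers. No coalition contains both of them. The only coalitions that are not top for some receiver are $B_1$ and $B_2$, and each has a single receiver. Hence, the game is two-sided.

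Let $\pi$ be core stable and individually stable. At most one of $A_1, A_2, C_1, C_2$ is in $\pi$, since all of them contain $y$. Each of them contains only one of $w_1$ and $w_2$. If $z$ were alone, then some $w_k$ would therefore be alone too, and $S_k$ would block. So $\pi(z) \in \{S_k, T_k\}$ for some $k$.

Agent $p_k$ is in $T_k$ or $B_k$, since otherwise $T_k$ is an entry by $p_k$. Thus $C_k \notin \pi$. The coalitions $A_k$ and $C_{k'}$ contain $w_k$, so they are not in $\pi$ either. If $A_{k'} \notin \pi$, then $y$ and $w_{k'}$ are alone and $a_{k'}$ is alone or in $B_{k'}$, so $A_{k'}$ blocks. Hence $A_{k'} \in \pi$. It follows that $p_{k'}$ is alone, and that $a_k$ is alone or in $B_k$.

Now consider the partition $\{B_k, S_{k'}, C_{k'}\}$. It makes $p_{k'}$ strictly better off, it does not make $a_k$ worse off, and it gives every other agent a top coalition. Therefore, $\pi$ is not Pareto optimal. \qed
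\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We characterized the finite templates that guarantee a core stable partition for every population and every list of feasible coalitions. They are the ones that have a common ranking up to two-sided layers. Every template falls into exactly one of three cases:

\medskip

\begin{compactitem}
\item[--] It has LRP and only pairs. Then a Pareto optimal, core stable and individually stable partition can be found in polynomial time.
\item[--] It has LRP and a larger kind. Then a core stable and individually stable partition can be found in polynomial time, while a Pareto optimal and core stable partition exists but is {\bf NP-hard} to find.
\item[--] It does not have LRP. Then a core stable partition may fail to exist, and deciding its existence is {\bf NP-complete}.
\end{compactitem}

\medskip

Any guarantee beyond LRP must therefore make an assumption on the population or on the list of feasible coalitions. The hospital/residents problem, for example, relies on a hospital's coalition remaining feasible when some residents leave it. A natural next step is to classify the templates that guarantee stability on all network instances. Corollary \ref{cor:Network} does so when no kind contains another, and we leave the general case open. We also leave open which templates guarantee Pareto optimality, core stability and individual stability at the same time.

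\end{document}
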